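# The Best Average Convergence of Two-Source FastICA with Polynomial Nonlinearities

Claude

*Autonomous unpublished manuscript*

**Abstract.** For two sources of equal kurtosis, the kurtosis-based FastICA algorithm behaves like the Rayleigh Quotient Iteration, and its average inter-channel interference after $t$ iterations is of order $3^{-t}$. We determine how far other nonlinearities can improve this for two identically distributed sources and a uniformly random start. For symmetric sources and infinite data, no polynomial of degree $2k+1$, with $k\ge2$ fixed, gives an average interference below $3^{-(1/2+o(1))(2t/k)^k}$. Under a moment condition that uniform and Laplacian sources satisfy, a polynomial tuned to $t$ and to the source moments attains this value. For bounded sources, no $k$-dimensional space of odd analytic nonlinearities improves the power $t^k$. For symmetric sources with all moments finite that meet the moment condition, a polynomial chosen blindly from $N$ snapshots reaches interference $O(1/N)$ in $O((\log N)^{1/k})$ iterations. The kurtosis contrast needs about $\log_3N$.

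## 1 Introduction

The FastICA algorithm [1,2] extracts a source from a linear mixture by a fixed-point iteration whose only design choice is a scalar nonlinearity $g$. With the kurtosis nonlinearity $g(y)=y^3$, individual runs converge cubically. The average over random starts converges much more slowly, because starts near a saddle point take a long time to leave it.

Douglas [3] showed that for two equal-kurtosis sources this algorithm is, up to signs, the Rayleigh Quotient Iteration (RQI). He also bounded its average inter-channel interference (ICI) by a constant times $3^{-t}$. The same rate is studied for more sources in [4,5]. Other nonlinearities have been compared by their asymptotic variance [6,7] and their spurious fixed points [8]. To our knowledge, no earlier work obtains faster than geometric average convergence from such a start, or bounds what a choice of nonlinearity can gain. For two identically distributed sources, and under the conditions stated in Section 4, we prove that

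- the best average ICI for a polynomial of degree $2k+1$ is $3^{-\frac12(2t/k)^k}$ to leading order in the exponent, so that $3^{-t}$ is followed by $3^{-t^2/2}$, $3^{-4t^3/27}$, and so on;
- the iterations that achieve this are singular perturbations of the RQI;
- the power $t^k$ cannot be improved by combining any $k$ given odd analytic nonlinearities; and
- the gain survives finite data, sample prewhitening and unknown source moments.

Our construction borrows from rational approximation of the sign function. Products with zeros at widely separated scales go back to Newman [9]. Folding an interval to shorten it underlies the Zolotarev iterations [10,11], which converge doubly exponentially by changing their coefficients at each step. FastICA applies one map throughout, and our lower bounds concern this situation. They do not apply to time-varying nonlinearities or to algebraic two-source solvers [12].

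## 2 FastICA for Two-Source Mixtures

Let $\mathbf s=[s_1\ s_2]^T$ contain independent and identically distributed (i.i.d.) sources with zero mean and unit variance. After prewhitening, the output is $y=\mathbf c^T\mathbf s$, where $\mathbf c=[\cos\theta\ \sin\theta]^T$ is the combined coefficient vector. With infinite data, single-unit FastICA is

$$\mathbf F(\mathbf c)=E\{g(y)\mathbf s\}-E\{g'(y)\}\mathbf c,\qquad \mathbf c_{t+1}=\frac{\mathbf F(\mathbf c_t)}{\|\mathbf F(\mathbf c_t)\|}.\tag{1}$$

We set $\mathbf c_{t+1}=\mathbf c_t$ if $\mathbf F(\mathbf c_t)=\mathbf 0$. Throughout, $g$ is odd and the initial angle is uniformly distributed. Define

$$p=c_1+c_2,\quad q=c_1-c_2,\quad u=\log|p/q|,\qquad ICI=\min\Big\{\frac{c_1^2}{c_2^2},\frac{c_2^2}{c_1^2}\Big\}=\tanh^2\frac u2.\tag{2}$$

The separating solutions lie at $u=0$. The points $u=\pm\infty$, which we call saddles, have $ICI=1$. The initial value $u_0$ has density $1/(\pi\cosh u)$.

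The map $\mathbf F$ commutes with $\mathbf c\mapsto-\mathbf c$ and with exchange of the sources. Hence (1) reduces to a scalar recursion $u_{t+1}=U(u_t)$. For symmetric sources, $U$ is odd.

For $g=y^3$ and nonzero kurtosis, $\tan\theta_{t+1}=\tan^3\theta_t$, whereas the RQI gives $-\tan^3\theta_t$ [3]. These correspond to $U=R$ and $U=-R$, where

$$R(u)=u-\log\frac{1+3e^{2u}}{3+e^{2u}},\qquad \tanh\frac{R(u)}2=\tanh^3\frac u2.\tag{3}$$

Write $\ell=\log3$. Far from the origin, $R$ moves $u$ a distance of about $\ell$ toward zero. After $t$ steps, the starts with $|u_0|>\ell t$ have not converged, and their probability is of order $3^{-t}$.

## 3 Polynomial Nonlinearities and the Rayleigh Quotient Iteration

For symmetric sources, linear and even terms of $g$ contribute nothing to (1). We therefore consider

$$\mathcal P_k=\operatorname{span}\{y^3,y^5,\dots,y^{2k+1}\}.$$

Let $M(x)=\sum_\nu E\{s_1^\nu\}x^\nu/\nu!$, as a formal series, and let

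$$d_j=\text{the coefficient of }x^{2j+1}\text{ in }\big(M'(x)-xM(x)\big)M(\mathrm ix).\tag{4}$$

We call the sources *$k$-regular* if $d_1\cdots d_k\ne0$. In terms of cumulants, $d_1=\kappa_4/3!$ and $d_2=\kappa_6/5!$. Uniform and Laplacian sources are $k$-regular for every $k$. This fact and all of the theorems are proven in the Appendix.

**Theorem 1.** *Let the sources be i.i.d. and symmetric, with finite moments of order $2k+2$. For each $g\in\mathcal P_k$ there is a real homogeneous polynomial $H(x,y)$ of degree $k$ such that, on the unit circle,*

$$F_1+F_2=p\,H(p^2,q^2),\qquad F_1-F_2=q\,H(q^2,p^2),\tag{5}$$

*and $H+2H_x-2H_y=0$ at $(1,1)$. If the sources are $k$-regular, every such $H$ arises from exactly one $g\in\mathcal P_k$.*

A nonzero $H$ is a constant times a product of $k$ factors, indexed by $j=0,\dots,k-1$. Each has the form $x+a_jy$ or $a_jx+y$, with $a_j$ complex and $|a_j|\le1$. Put $\epsilon_j=1$ in the first case and $\epsilon_j=-1$ in the second. Then

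$$U(u)=u+\sum_{j=0}^{k-1}\epsilon_jL(a_j,u),\qquad L(a,u)=\log\left|\frac{e^{2u}+a}{1+ae^{2u}}\right|.\tag{6}$$

Unless some $a_j=-1$, the condition on $H$ reads

$$1+2\sum_{j=0}^{k-1}\epsilon_j\frac{1-a_j}{1+a_j}=0.\tag{7}$$

For $k=1$ this forces $a_0=1/3$ and $U=R$, so the result of [3] is the case with no free parameter. Each further factor bends the graph of $U$ near $\beta_j=-\frac12\log|a_j|$.

As an example, take sources uniform on $[-\sqrt3,\sqrt3]$, as in the simulation of [3], and $g(y)=y^5-(50/7+\delta)y^3$. Then $F_1=\frac{24}7c_1^3(c_1^2-c_2^2+7\delta/20)$, so

$$\tan\theta_{t+1}=-\tan^3\theta_t\;\frac{\cos2\theta_t-7\delta/20}{\cos2\theta_t+7\delta/20}.\tag{8}$$

At $\delta=0$ this is the RQI away from the saddles, including its sign. For small $\delta>0$ the map changes appreciably only near the saddles, where its derivative rises from $3$ to $3+40/(7\delta)$.

## 4 Bounds on the Average ICI for FastICA

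Let $\mathcal E_k(t)=\inf_{g\in\mathcal P_k}E\{ICI_t\}$. The nonlinearity may depend on $t$ and on the source distribution, but the same one is used in all $t$ iterations.

**Theorem 2.** *Fix $k\ge2$. Let the sources be i.i.d. and symmetric, with finite moments of order $2k+2$. With infinite data, as $t\to\infty$,*

$$\log_3\frac1{\mathcal E_k(t)}\le\frac12\Big(\frac{2t}k\Big)^k+O(t^{k-1}\log t).\tag{9}$$

*If the sources are $k$-regular, then (9) holds with equality. Moreover, if $g_t\in\mathcal P_k$ achieves $E\{ICI_t\}\le e^{-ct^k}$ for a fixed $c>0$, then the associated maps $U$ converge to $(-1)^{k-1}R$ uniformly on bounded intervals.*

The optimal value is attained, to the stated accuracy, by the following choice. For a large integer $n\approx t/k$, take

$$\epsilon_j=(-1)^{k-j}\quad(0\le j<k),\qquad a_j=3^{-(2n)^j}\quad(1\le j<k),\tag{10}$$

and determine $a_0$ from (7). Let $g_n$ be the nonlinearity whose form $H$ is the product of these factors. For $k=2$ and uniform sources, this is the example (8) with $\delta$ of order $9^{-n}$.

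The graph of $|U|$ is then a zigzag. In $n$ steps of size $\ell$, the iteration clears the range $|u|\le\beta_1=n\ell$. The fold at $\beta_1$ raises the step size to about $2\beta_1$, so $n$ more steps clear a range $2n$ times as long. Each further fold gains another factor $2n$. The lower bound shows that nothing else helps, including complex $a_j$, real zeros and poles, and slopes larger than one in magnitude.

The power $t^k$ reflects the number of adjustable terms and is not special to polynomials.

**Theorem 3.** *Let the sources be i.i.d. and bounded, not necessarily symmetric. Let $\mathcal G$ be a $k$-dimensional vector space of odd real-analytic functions on $\mathbb R$. There is a constant $C$ such that, with infinite data and for all large $t$,*

$$\inf_{g\in\mathcal G}E\{ICI_t\}\ge\exp\big(-t^k(\log t)^C\big).\tag{11}$$

The space $\mathcal G$ may, for instance, be spanned by $y^3$, $\tanh y$ and $ye^{-y^2/2}$.

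Douglas [3] observed that with finite data the rate $1/3$ persists down to the performance floor. The parameters in (10) are very small, so sampling noise might be expected to erase their effect. However, reaching ICI of order $1/N$ requires them only to accuracy $N^{-o(1)}$, which the data supply.

**Theorem 4.** *Fix $k\ge2$. Let the sources be i.i.d., symmetric and $k$-regular, with all moments finite. Run FastICA on $N$ independent snapshots of an invertible mixture, using sample averages both in prewhitening and in the updates, from a uniform start independent of the data. There is a nonlinearity $\hat g\in\mathcal P_k$, computed from the whitened data alone, such that for large $N$*

$$E\{ICI_t\}\le\frac CN\qquad\text{for all}\quad t\ge\frac k2(2\log_3N)^{1/k}+C\log\log N.\tag{12}$$

*The expectation includes the data, and $C$ depends only on $k$ and the source distribution. With $g=y^3$, an average ICI of $O(1/N)$ requires $t\ge\log_3N-O(1)$.*

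A quintic thus reaches the level $O(1/N)$ in $\sqrt{2\log_3N}+O(\log\log N)$ iterations. This statement is asymptotic, and we make no claim about particular record lengths.

## 5 Conclusions

For two identically distributed, symmetric, $k$-regular sources, the average rate $1/3$ is the first member of a hierarchy. Each added polynomial term raises the power of $t$ in the best error exponent by exactly one, and the leading constant is explicit. The base remains $3$ because the best iterations reduce to the RQI away from the saddles. Sources with different distributions and mixtures of more than two sources are not covered, and remain open.

## References

1. A. Hyvärinen and E. Oja, "A fast fixed-point algorithm for independent component analysis," *Neural Computation,* vol. 9, pp. 1483–1492, 1997.
2. A. Hyvärinen, "Fast and robust fixed-point algorithms for independent component analysis," *IEEE Trans. Neural Networks,* vol. 10, pp. 626–634, 1999.
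3. S.C. Douglas, "Relationships between the FastICA algorithm and the Rayleigh Quotient Iteration," *Proc. ICA 2006,* LNCS 3889, pp. 781–789.
4. S.C. Douglas, Z. Yuan, and E. Oja, "Average convergence behavior of the FastICA algorithm for blind source separation," *Proc. ICA 2006,* LNCS 3889.
5. S.C. Douglas, "The initial convergence rate of the FastICA algorithm: The 'one-third rule'," in *Advances in Independent Component Analysis and Learning Machines* (Academic Press, 2015).
6. P. Tichavský, Z. Koldovský, and E. Oja, "Performance analysis of the FastICA algorithm and Cramér–Rao bounds for linear independent component analysis," *IEEE Trans. Signal Processing,* vol. 54, pp. 1189–1203, 2006.
7. J. Miettinen, K. Nordhausen, H. Oja, and S. Taskinen, "Deflation-based FastICA with adaptive choices of nonlinearities," *IEEE Trans. Signal Processing,* vol. 62, pp. 5716–5724, 2014.
8. T. Wei, "A study of the fixed points and spurious solutions of the FastICA algorithm," arXiv:1408.6693.
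9. D.J. Newman, "Rational approximation to $|x|$," *Michigan Math. J.,* vol. 11, pp. 11–14, 1964.
10. Y. Nakatsukasa and R.W. Freund, "Computing fundamental matrix decompositions accurately via the matrix sign function in two iterations: The power of Zolotarev's functions," *SIAM Review,* vol. 58, pp. 461–493, 2016.
11. E.S. Gawlik and Y. Nakatsukasa, "Approximating the $p$th root by composite rational functions," arXiv:1906.11326.
12. P. Comon, "Independent component analysis, a new concept?" *Signal Processing,* vol. 36, pp. 287–314, 1994.
13. F. Ardila and C.J. Klivans, "The Bergman complex of a matroid and phylogenetic trees," *J. Combin. Theory B,* vol. 96, pp. 38–49, 2006.

## Appendix

The letters $c$ and $C$ denote positive constants that may change from line to line. In the proof of Theorem 2, they and all implied constants depend only on $k$. In the proofs of Theorems 3 and 4, they may also depend on the sources and on $\mathcal G$. The integers $n$, $t$ and $N$ are taken to be large.

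### Proof of Theorem 1

For $g=y^{2j+1}/(2j+1)!$, the function $F_1$ is the coefficient of $x^{2j+1}$ in

$$\big(M'(c_1x)-c_1xM(c_1x)\big)M(c_2x).$$

The series $M$ is even, and $M'(x)-xM(x)$ is odd and $O(x^3)$. Hence $F_1=c_1^3P_j(c_1^2,c_2^2)$, where $P_j$ is homogeneous of degree $j-1$ and $P_j(1,-1)=d_j$. The polynomial $P_j(z,1-z)$ therefore has degree at most $j-1$, and its $z^{j-1}$ coefficient is $d_j$.

It follows that for $g\in\mathcal P_k$ we have $F_i=c_i^3\psi(c_i^2)$ on the circle, with $\deg\psi\le k-1$. The linear map $g\mapsto\psi$ is triangular. It is bijective exactly when the sources are $k$-regular.

Homogenize $\mathbf F$ to degree $2k+1$ using $c_1^2+c_2^2=1$. Exchanging the sources changes the sign of $q$, and negating $c_2$ exchanges $p$ and $q$. These two symmetries give (5).

Conversely, any $H$ defines through (5) a form $F_2$ that is odd in $c_2$ and even in $c_1$, and $F_1$ is obtained from it by exchanging the variables. This pair comes from a polynomial $\psi$ exactly when $c_2^3$ divides $F_2$. That happens exactly when $\partial F_2/\partial c_2$ vanishes at $(1,0)$, and this derivative equals $(H+2H_x-2H_y)(1,1)$. ∎

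*Examples of regularity.* With $K=\log M$, the series in (4) is $(K'(x)-x)e^{K(x)+K(\mathrm ix)}$. The series $K(x)+K(\mathrm ix)$ contains only powers of $x^4$. So all $d_j$ are positive when all even cumulants are positive, as for Laplacian sources.

For uniform sources, $M(x)=\sinh\xi/\xi$ with $\xi=\sqrt3x$. The products $\cosh\xi\sin\xi$ and $\sinh\xi\sin\xi$ are the odd and even parts of $\operatorname{Im}e^{(1+\mathrm i)\xi}$. Expanding them gives

$$d_j=\frac{3^{j+1}(-4)^{(j+1)/2}(2j+2)}{(2j+4)!}\quad(j\text{ odd}),\qquad d_j=-\frac{3^j(-4)^{j/2}\,4j}{(2j+3)!}\quad(j\text{ even}).$$

### The piecewise linear approximation

Let $\beta=-\frac12\log|a|\in[0,\infty]$ and $u\ge0$. Then

$$L(a,u)=2\min(u,\beta)+\log|1+ae^{-2u}|-\log|1+(ae^{2u})^{\pm1}|,\tag{13}$$

with the upper sign for $u\le\beta$. If $|u-\beta|\ge d\ge1$, the last two terms and their derivatives are $O(e^{-2d})$. If $a>0$, each of the two logarithms lies in $[0,\log2]$ for all $u\ge0$.

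Order the factors so that $\beta_0\le\dots\le\beta_{k-1}$, and put $\beta_k=\infty$. Consider $u\in(\beta_j,\beta_{j+1})$ at distance at least $d\ge1$ from both ends. By (6) and (13),

$$U(u)=\sigma_ju+\gamma_j+O(e^{-2d}),\qquad U'(u)=\sigma_j+O(e^{-2d}),\tag{14}$$

where

$$\sigma_j=1+2\sum_{i>j}\epsilon_i,\qquad \gamma_j=2\sum_{i\le j}\epsilon_i\beta_i.$$

Every slope $\sigma_j$ is odd.

We also have $\beta_0=O(1)$. This is clear if some $a_j=-1$. Otherwise (7) says that $\sum_j4\epsilon_ja_j/(1+a_j)$ is an odd integer, which forces $\max_j|a_j|\ge1/(4k+1)$.

### Proof of Theorem 2: the construction

For the choice (10) we have $\beta_j=\frac\ell2(2n)^j$ for $1\le j<k$, and (7) gives $a_0=1/3+O(a_1)$. Define

$$X_n=\tfrac\ell2(2n)^k=2n\beta_{k-1},\qquad \tau_0=\ell,\qquad \tau_j=2\beta_j-\tau_{j-1}.$$

For $j\ge1$ we have $2\beta_j(1-\frac1{2n})\le\tau_j\le2\beta_j$.

**Lemma 1.** *For $g_n$ there are constants $u_*\in(0,1/4]$ and $C$ with the following properties.*

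*(a) $|U(u)|\le u^2$ for $|u|\le u_*$.*

*(b) $|U(u)|\le\max\{\beta_j,\ |u|-\tau_j\}+C$ for all $u$ and $1\le j<k$.*

*(c) Suppose that $|u_0|\le X_n$ and $|u_{i+1}|\le|U(u_i)|+e^{-\beta_1}$ for all $i$. Then $|u_i|\le u_*$ for some $i\le|u_0|/(2\beta_{k-1})+(k-1)n+C$.*

*Proof.* (a) The function $U$ is odd, and $U'(0)=0$ by (7). Its third derivative is bounded on $[-1,1]$, uniformly for $a_j\in[0,1]$.

(b) Take $u\ge0$ and put

$$D_j=2u-L(a_j,u)=\log\frac{1+a_je^{2u}}{1+a_je^{-2u}}.$$

Since $\partial L/\partial a$ is bounded for $a$ near $1/3$, (6) becomes

$$(-1)^{k-1}U=R-S+O(a_1),\qquad S=D_1-D_2+\dots\pm D_{k-1}.\tag{15}$$

The $D_j$ are nonnegative and decrease with $j$, so $0\le S\le\log(1+e^{2(u-\beta_1)})$.

By (13), the function in (15) is within $O(1)$ of

$$T(u)=u-\ell-2\sum_{j=1}^{k-1}(-1)^{j-1}\max(u-\beta_j,0).$$

This function is 1-Lipschitz and vanishes at $\ell$. For $j\ge1$ it equals $(-1)^j(u-\tau_j)$ on $[\beta_j,\beta_{j+1}]$, so it also vanishes at each $\tau_j$. If $u\le\beta_j$, then $|T(u)|\le|u-\ell|\le\beta_j$. If $u\ge\beta_j$, then $|T(u)|\le|u-\tau_j|\le\max\{\beta_j,u-\tau_j\}$. This proves (b).

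(c) Let $C'$ exceed the constant of (b) by one. Each step either lands in $|u|\le\beta_j+C'$ or lowers $|u|$ by at least $\tau_j-C'=2\beta_j(1-O(1/n))$. So the sequence enters $|u|\le\beta_{k-1}+C'$ within $|u_0|/(2\beta_{k-1})+O(1)$ steps. For $j=k-2,\dots,1$, it then passes from $|u|\le\beta_{j+1}+C'$ to $|u|\le\beta_j+C'$ within $n+O(1)$ steps.

On $[0,\beta_1/2]$ we have $S\le e^{-\beta_1}$. On $[\beta_1/2,\beta_1+C']$ we have $0\le S\le2C'+1\le R$. Hence (15) gives

$$|u_{i+1}|\le R(|u_i|)+O(e^{-\beta_1})\qquad\text{when }|u_i|\le\beta_1+C',$$

and the sequence stays in this range.

Now $R'=1-8/(5+3\cosh2u)$ lies in $[0,1)$. After $h$ further steps, therefore, $|u|\le R^h(\beta_1+C')+O(he^{-\beta_1})$, where $R^h$ is the $h$-th iterate. By (3),

$$\tanh\big(R^h(x)/2\big)=\tanh(x/2)^{3^h}\le\exp(-2\cdot3^he^{-x}).$$

Since $e^{\beta_1}=3^n$, some $h=n+O(1)$ gives $|u|\le u_*$. ∎

By (c) and (a), every start with $|u_0|\le X_n$ has $|u_t|\le e^{-X_n}$ for all $t\ge kn+C\log n$. The remaining starts have probability at most $(4/\pi)e^{-X_n}$. Thus

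$$E\{ICI_t\}\le2e^{-X_n}=2\cdot3^{-(2n)^k/2}.$$

Taking $n=\lfloor(t-C\log t)/k\rfloor$ gives the reverse of (9) for $k$-regular sources.

### Orbits that do not converge in $t$ steps

Both lower bounds use the following setting. Let $\Sigma\subset\mathbb R$ contain $0$ and have at most $m$ points, and let $\rho\ge2$. The *holes* are the open $\rho$-neighborhoods of the points of $\Sigma$. The *cells* are the connected components of the rest of the line. A point $x$ is *safe* if none of $x,U(x),\dots,U^t(x)$ lies in a hole.

Assume that at distance at least $\rho-1$ from $\Sigma$, the map $U$ is defined and smooth with $|U'|\le\Lambda$, where $\Lambda\ge1$ is a constant. If $x$ is safe, every start within $\Lambda^{-t}$ of $x$ stays within distance $1$ of its orbit for $t$ steps. Such a start has $|u_t|\ge1$. By (2) and the density of $u_0$,

$$E\{ICI_t\}\ge\exp(-|x|-Ct).\tag{16}$$

**Lemma 2.** *Suppose that on each cell $|U(u)-\sigma u-\gamma|\le\eta$, where the odd integer $\sigma$ and the real number $\gamma$ depend on the cell. Call a cell a unit cell if $|\sigma|=1$. Suppose that on every unit cell, $\gamma$ is a combination of fixed real numbers $\omega_1,\dots,\omega_r$ with coefficients in $\{-1,0,1\}$. Put $b=\rho+t\eta$. Then, for $t\ge t_0(m,r)$, there is a safe point in $[0,\ b\,t^r(\log t)^{m+r+1}]$.*

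*Proof.* Let

$$\mathcal D=\Big\{\pm z\pm z'+\sum_i n_i\omega_i:\ z,z'\in\Sigma,\ n_i\in\mathbb Z,\ |n_i|\le2t\Big\}.$$

Put $\lambda_0=200b$ and $\lambda_1=b\,t^r(\log t)^{m+r+1}$. We first claim that some $\lambda\in[\lambda_0,\lambda_1]$ satisfies

$$\mathcal D\cap[\lambda/20,\lambda]=\emptyset.\tag{17}$$

Suppose not. Then from any $x\in[\lambda_0,\lambda_1]$ we can subtract an element of $\mathcal D$ and obtain a number in $[0,19x/20]$. Repeating this, every $x\in[0,\lambda_1]$ exceeds a sum of at most $h=O(\log t)$ elements of $\mathcal D$ by an amount in $[0,\lambda_0]$. Such sums take at most $(4h+1)^m(4th+1)^r$ values. Hence $\lambda_1=O(b\,t^r(\log t)^{m+r})$, which is false for large $t$.

Fix $\lambda$ as in (17). Call $x$ *lost* if, for some $0\le i\le t$, the points $x,\dots,U^{i-1}(x)$ lie in unit cells and $U^i(x)$ lies in a hole. A lost point is within $b$ of a number $\pm z+\sum_i n_i\omega_i$ with $z\in\Sigma$ and $|n_i|\le t$. So the distance between two lost points is within $2b\le\lambda/100$ of an element of $\mathcal D$.

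Let $J$ be any closed interval of length $\lambda/2$. By (17), any two lost points in $J$ are within $0.06\lambda$ of each other. Thus $J$ contains a closed interval $J'$ of length $\lambda/5$ with no lost points.

By connectedness, each of $J',U(J'),\dots$ is an interval inside a single cell. This continues up to and including the first time $i$ at which that cell is not a unit cell, or up to time $t$. If such an $i<t$ occurs, the slope on that cell has magnitude at least $3$. Then $U^{i+1}(J')$ is an interval of length at least

$$3(\lambda/5-2i\eta)-2\eta\ge3\lambda/5-6b\ge\lambda/2.$$

We repeat the argument with a subinterval of length $\lambda/2$ of this image. Every round takes at least one step. Pulling back after at most $t+1$ rounds gives a safe point in $J$. Take $J=[0,\lambda/2]$. ∎

### Proof of Theorem 2: the lower bound

If $H=0$ the iteration never moves, so assume that $H\ne0$. Let $\Sigma$ consist of $0$ and the finite $\pm\beta_j$, and let $\rho=\log t$. Since $\beta_0=O(1)$, every cell lies in an interval $(\beta_j,\beta_{j+1})$ or its reflection.

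By (14) and oddness, Lemma 2 applies with $\eta=O(t^{-2})$ and $b=O(\log t)$. The $\omega_i$ are those $\gamma_j$ for which $\beta_j<\infty$ and $|\sigma_j|=1$. Let $r$ be the number of such indices.

If there is a safe point in $[0,t^{k-1/2}]$, then (16) proves (9). So assume that

$$\text{there is no safe point in }[0,t^{k-1/2}].\tag{18}$$

*Step 1: the slopes.* By Lemma 2 and (18), $r=k$. Thus all of $\beta_0,\dots,\beta_{k-1}$ are finite and every $\sigma_j=\pm1$. Since $\sigma_{k-1}=1$ and $\sigma_{j-1}-\sigma_j=2\epsilon_j$, we have $\sigma_j=(-1)^{k-1-j}$, and $\epsilon_j=-\sigma_j$ for $j\ge1$.

Now put $\tau_j=-\sigma_j\gamma_j$. On the cell in $(\beta_j,\beta_{j+1})$,

$$|U(u)|=|u-\tau_j|+O(t^{-2}),\tag{19}$$

and $\tau_j=2\beta_j-\tau_{j-1}$ for $j\ge1$.

*Step 2: the scales.* Let $B_j=2k\beta_j+1$, so that $|\tau_j|\le B_j-1$. If $\beta_{j+1}\ge4tB_j$, then by (19) the orbit of $2tB_j$ stays in $tB_j\le|u|\le3tB_j$ for $t$ steps. In that case $2tB_j$ is safe.

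Start from $B_0=O(1)$. By induction, (18) gives $\beta_{j+1}<4tB_j$ for $j\le k-2$, and hence $B_j=O(t^j)$ for all $j<k$. Because $\beta_k=\infty$, (18) also gives $2tB_{k-1}>t^{k-1/2}$.

The $k-1$ ratios $B_{j+1}/B_j$ are thus each $O(t)$, while their product is at least $ct^{k-3/2}$. So each is at least $c\sqrt t$, and

$$c\sqrt t\le\beta_1\le Ct,\qquad \beta_{j+1}\ge c\sqrt t\,\beta_j\quad(1\le j\le k-2).\tag{20}$$

*Step 3: the RQI reappears.* By (20), $a_j=O(e^{-c\sqrt t})$ for $j\ge1$. If $a_0=-1$, then $\tau_0=0$ and $\beta_1/2$ is safe, contrary to (18). So (7) applies and gives

$$\sigma_0+2\epsilon_0\frac{1-a_0}{1+a_0}=O(e^{-c\sqrt t}).$$

The fraction has nonnegative real part because $|a_0|\le1$. Hence $\epsilon_0=-\sigma_0$ and $a_0=1/3+O(e^{-c\sqrt t})$.

By (6), $U$ then tends to $\sigma_0R$ uniformly on bounded intervals. This proves the last assertion of the theorem, since by (16) its hypothesis implies (18) for large $t$. We also obtain

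$$\tau_0=2\beta_0=\ell+O(1/t),\qquad \tfrac32\beta_j\le\tau_j\le2\beta_j\quad(j\ge1).$$

*Step 4: the constant.* Let

$$X=\frac\ell2\Big(\frac{2(t+C_1\log t)}k\Big)^k,$$

with $C_1$ to be chosen. In this step, read $\beta_k$ as $X$. Put $y_0=\beta_1-2\rho$. For $j=1,\dots,k-1$, put $y_j=y_{j-1}+h_j\tau_j$, where $h_j$ is the largest integer with $y_j\le\beta_{j+1}-2\rho$. Then

$$h_j\ge\frac{\beta_{j+1}}{2\beta_j}-2.$$

Consider the sequence that starts at $y_{k-1}$, subtracts $\tau_{k-1}$ until it reaches $y_{k-2}$, subtracts $\tau_{k-2}$ until it reaches $y_{k-3}$, and so on down to $y_0$. Each term from which $\tau_j$ is subtracted lies in $[\beta_j+2\rho,\ \beta_{j+1}-2\rho]$, because $\tau_j\ge\beta_j+2\rho$. From $y_0$ we can subtract $\tau_0$ a further $h_0=\beta_1/\ell-O(\log t)$ times while staying above $\beta_0+2\rho$.

By the inequality of arithmetic and geometric means,

$$\sum_{j=0}^{k-1}h_j\ge\frac{\beta_1}\ell+\sum_{j=1}^{k-1}\frac{\beta_{j+1}}{2\beta_j}-O(\log t)\ge k\Big(\frac X{2^{k-1}\ell}\Big)^{1/k}-O(\log t).$$

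The right side equals $t+C_1\log t-O(\log t)$, which is at least $t$ for a suitable $C_1$.

By (19), the absolute values of the true orbit of $y_{k-1}$ follow this sequence to within $O(1/t)$ for $t$ steps. So $y_{k-1}$ is safe. Since $y_{k-1}\le X$, (16) gives (9). ∎

### Proof of Theorem 3

Because the sources are bounded, $P=F_1+F_2$ and $Q=F_1-F_2$ are real-analytic on the circle. They are linear in $g$. If either vanishes identically, each step leaves $\mathbf c$ unchanged or sends it to a saddle, and (11) is immediate. Assume that neither does.

Expand $P$ and $Q$ in $w=q/p$ at a saddle with $q=0$, where $|w|=e^{-u}$. Expand them also in $w=p/q$ at a saddle with $p=0$, where $|w|=e^{u}$. By the symmetries of Section 2, at each saddle one of the two series is even and the other is odd.

Each of the four series has the form $\sum_\nu\varphi_\nu(g)w^\nu$, with linear functionals $\varphi_\nu$ on $\mathcal G$. Choose $\nu_0$ so that, for each series, $\varphi_0,\dots,\varphi_{\nu_0}$ span all of its functionals. The series is then a linear function of these first coefficients. Cauchy's estimates give

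$$|\varphi_\nu(g)|\le C^{\nu+1}\max_{i\le\nu_0}|\varphi_i(g)|.\tag{21}$$

Let $\Sigma$ consist of $0$ and all $u$ at which two nonzero terms of one series, with indices at most $\nu_0$, have equal magnitude. The number of these points is bounded independently of $g$.

At distance at least $\rho-1$ from $\Sigma$, one of these terms exceeds each of the others by a factor of at least $e^{\rho-1}$. By (21), the tail with $\nu>\nu_0$, and its image under $w\,d/dw$, are $O(|w|)$ times that dominant term. So, for a large constant $\rho$, the function $U=\log|P/Q|$ has bounded derivative there. On each cell,

$$U(u)=\sigma u+\log|\varphi(g)|-\log|\tilde\varphi(g)|+O(1).$$

Here $\sigma$ is odd, and $\varphi,\tilde\varphi$ belong to the fixed finite list of functionals with index at most $\nu_0$.

We now show that the numbers $\log|\varphi(g)|$ take essentially at most $k$ values. This is the observation behind the Bergman fan of a linear space [13]. Sort the list by increasing $|\varphi(g)|$, and mark each functional that is not in the span of its predecessors. At most $k$ are marked.

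Let $\varphi(g)\ne0$, and let $\varphi^*$ be the last marked functional up to and including $\varphi$. Then $\varphi$ is a combination of the marked functionals up to $\varphi^*$. Only finitely many such combinations can occur, so

$$|\varphi^*(g)|\le|\varphi(g)|\le C|\varphi^*(g)|.$$

Every offset is therefore within $O(1)$ of a difference of two of at most $k$ numbers $V_i$. Lemma 2 applies with the differences $V_i-V_1$ as the $\omega_i$, with $r\le k-1$, and with $\eta=O(1)$ and $b=O(t)$. It gives a safe point in $[0,t^k(\log t)^C]$, and (16) completes the proof. ∎

### Proof of Theorem 4

*Choice of nonlinearity.* Write $\mu_{2j}=E\{s_1^{2j}\}$. For $j\ge1$,

$$E\{\|\mathbf s\|^{2j}\}=2\mu_{2j}+\sum_{0<i<j}\binom ji\mu_{2i}\mu_{2j-2i}.$$

Replace the left side by the sample average of $\|\mathbf v\|^{2j}$, where $\mathbf v$ denotes the whitened data. Solve recursively for estimates of $\mu_4,\dots,\mu_{2k+2}$.

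Let $n=\lceil\frac12(2\log_3N)^{1/k}\rceil$, so that $X_n\ge\log N$ and $\beta_{k-1}=o(\log N)$. Let $\hat g$ be the polynomial $g_n$ computed from the estimated moments. If the triangular system of Theorem 1 is singular, take $\hat g=y^3$.

*Size of the perturbation.* Let $\Delta$ be the largest error among the sample moments of $\mathbf s$ of total order at most $2k+2$. Then $E\{\Delta^2\}=O(N^{-1})$ and $E\{\Delta^6\}=O(N^{-3})$. The event $\Delta>N^{-1/3}$ thus has probability $O(1/N)$, and we condition on data outside it.

With $\hat{\mathbf S}$ the sample second-moment matrix of $\mathbf s$, the whitened data are $\mathbf v=\mathbf O\hat{\mathbf S}^{-1/2}\mathbf s$ for an orthogonal $\mathbf O$. We follow the unit vector $\tilde{\mathbf c}=\mathbf O^T\mathbf w$, where $\mathbf w$ is the weight vector, and define $\theta$ and $u$ from it. Its initial value is uniform. The true combined vector is $\hat{\mathbf S}^{-1/2}\tilde{\mathbf c}=\tilde{\mathbf c}+O(\Delta)$.

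The coefficients of $H$ are bounded uniformly in $n$. By regularity, those of $g_n$ are too, and those of $\hat g$ differ from them by $O(\Delta)$. So the sample update $\hat{\mathbf F}$ is within $O(\Delta)$, in $C^1$ on the circle, of the exact update $\mathbf F$ for $g_n$.

By (5), $\|\mathbf F\|\ge\prod_ja_j=N^{-o(1)}$. Hence the induced maps $\hat f$ and $f$ of the angle modulo $\pi$ are within $N^{-1/4}$ of each other in $C^1$.

*Leaving the saddles.* The set $Z=\{|u|\ge4\beta_{k-1}\}$ consists of two arcs, one around each saddle. Use $\tau=\tau_{k-1}$ from Lemma 1. By (14), on $Z$ we have $U(u)=u-\tau\operatorname{sign}u+O(1)$ and $U'\ge1/2$. Since $|d\theta/du|=1/(2\cosh u)$,

$$|f'|=|U'(u)|\frac{\cosh u}{\cosh U(u)}\ge ce^{\tau}\quad\text{on }Z.$$

So $\hat f$ maps each arc injectively into a small neighborhood of its own saddle, with $|\hat f'|\ge e^{\tau-C}$. The starts that remain in $Z$ for $h$ steps therefore have probability at most $e^{-h(\tau-C)}$. This is at most $1/N$ for some $h=n+O(1)$.

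*Descent.* Suppose that $|u_i|\le4\beta_{k-1}$. Lemma 1(b) gives $|U(u_i)|\le3\beta_{k-1}$. An angular error of $N^{-1/4}$ then changes $u_{i+1}$ by at most $N^{-1/4+o(1)}\le e^{-\beta_1}$. The orbit thus stays in $|u|\le4\beta_{k-1}$, and Lemma 1(c) brings it to $|u|\le u_*$ within $(k-1)n+O(1)$ further steps.

For $|u|\le u_*$ we have $\|\mathbf F\|\ge c$, so Lemma 1(a) gives

$$|u_{i+1}|\le u_i^2+C\Delta\le\max\{2u_i^2,\ 2C\Delta\}.$$

Since $u_*\le1/4$, after $O(\log\log N)$ more steps $|u_i|\le N^{-1}+2C\Delta$ holds permanently.

Thus, apart from events of probability $O(1/N)$, we have $ICI_t=O(N^{-2}+\Delta^2)$ for all $t\ge kn+C\log\log N$. Taking expectations proves (12).

*The kurtosis nonlinearity.* For $g=y^3$ we have $f(\theta)=\arctan(\tan^3\theta)$. This map satisfies $|f'|\le3$ and crosses the diagonal transversally at $\pi/4$. When $\Delta\le N^{-1/3}$, the map $\hat f$ therefore has a fixed point near $\pi/4$ and satisfies $|\hat f'|\le3+CN^{-1/3}$.

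Starts within $c(3+CN^{-1/3})^{-t}$ of that fixed point have ICI bounded below after $t$ steps. Hence $E\{ICI_t\}\ge c\,3^{-t}$ for $t\le\log_3N$, which gives the last assertion. ∎
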